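# How Close Is Extended Orthogonal Matching Pursuit to ℓ₀ Recovery? Bernoulli Measurements in Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal Matching Pursuit (OMP) run until its residue vanishes, called OMP$_\infty$, has been proposed as a near substitute for $\ell_0$ minimization. We compare the probabilities that the two methods fail on some $m$-sparse signal, for $N\times d$ random sign matrices with $d$ polynomial in $N$. For $\pm1$ entries, with $d\ge N^{1+c}$, $m\ge2$ and $m\ln N=o(N)$, $\ell_0$ minimization fails with probability $2^{-N}N^{O(1)}$. We prove that OMP with $T$ iterations, $m+\ln N\ll T\le N$, fails with probability $2^{-N}N^{(1+o(1))\log_2(d/T)}$. Thus a superpolynomial gap remains however long OMP runs. The gap closes when the entries are nonzero with probability $p\le2/3-\varepsilon$ and the columns are normalized. If $N\ge Cm\ln d$, the failure probability of OMP$_\infty$ is then $1+o(1)$ times the smallest that any decoder can achieve. This holds for arbitrarily small $p$, and it is false at $p=2/3$.**

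## I. Introduction

In compressed sensing (CS), a signal $\boldsymbol s\in\mathbb R^d$ with at most $m$ nonzero entries is observed through $\boldsymbol v=\boldsymbol{\Phi s}$, where $\boldsymbol\Phi\in\mathbb R^{N\times d}$. Let $\Sigma$ be the event that every $2m$ columns (atoms) of $\boldsymbol\Phi$ are linearly independent. On $\Sigma$, every $m$-sparse signal is the unique solution of

$$(\ell_0)\qquad \min_{\boldsymbol z}\|\boldsymbol z\|_0\quad\text{subject to}\quad\boldsymbol{\Phi z}=\boldsymbol v .$$

Outside $\Sigma$, two $m$-sparse signals have the same measurements. Hence $\mathbb P(\Sigma^c)$ is the least probability with which a decoder can fail on some $m$-sparse signal.

OMP is a fast alternative to $(\ell_0)$. Its first $m$ iterations on a fixed signal were analyzed in [2], [3]. With more iterations it recovers all sparse signals under the Restricted Isometry Property (RIP).

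**Theorem 1** (Zhang [4])**.** *If $\boldsymbol\Phi$ has RIP constant $\delta_{31m}<1/3$, then OMP recovers every $m$-sparse signal within $30m$ iterations.*

Refinements appear in [5]–[8]. For Bernoulli matrices, Theorem 1 and [9] give a failure probability of at most $e^{-c_1N}$ for some $c_1>0$.

Sahoo and Makur [1] study OMP$_\alpha$, which runs $m+\lfloor\alpha m\rfloor$ iterations, and OMP$_\infty$, which stops only at zero residue. They argue that, given RIP of order $2m$, the failure probability decays exponentially in $\alpha$. They conclude that OMP$_\infty$ comes close to $\ell_0$ recovery. This raises two questions.

1) How small can additional iterations make the failure probability?

2) Can it reach the limit $\mathbb P(\Sigma^c)$?

We answer them for random sign matrices. Let $\boldsymbol A\in\mathbb R^{N\times d}$ have independent entries, equal to $+1$ and $-1$ with probability $p/2$ each and to $0$ otherwise. Let $\boldsymbol\Phi$ be $\boldsymbol A$ with its nonzero columns scaled to unit norm. The case $p=1$ is the Bernoulli ensemble of [1]. Write $F_T$ for the event that OMP with at most $T$ iterations fails on some $m$-sparse signal. The case $T=N$ is OMP$_\infty$.

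**Theorem 2** (Bernoulli measurements)**.** *Fix $B\ge2$ and let $p=1$. Let $N\to\infty$ with*
$$N^{1+1/B}\le d\le N^B,\quad m\ge2,\quad m\ln N=o(N),\quad T\le N,\quad \frac{T}{m+\ln N}\to\infty .$$
*Then*
$$\mathbb P(\Sigma^c)=2^{-N}N^{O(1)},\qquad \mathbb P(F_T)=2^{-N}N^{(1+o(1))\log_2(d/T)} .$$
*The lower bound on $\mathbb P(F_T)$ is attained by one fixed signal with $m$ equal nonzero entries.*

In this regime $c_1$ can be any constant below $\ln2$, and $\ln 2$ itself is impossible. Even OMP$_\infty$ fails $N^{(1+o(1))\log_2(d/N)}$ times as often as $(\ell_0)$. The next theorem removes this loss by making the matrix sparser.

**Theorem 3** (Sparse Bernoulli measurements)**.** *Fix $B\ge1$ and $\varepsilon>0$. There are constants $\mathrm C_0$ and $K$ with the following property. Let $N\to\infty$ with*
$$N\le d\le N^B,\quad m\ge1,\quad N\ge\mathrm C_0m\ln d,\quad Km\le T\le N,\quad 0<p\le\tfrac23-\varepsilon,$$
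*where $p$ may depend on $N$. Then*
$$\mathbb P(F_T)=(1+o(1))\,\mathbb P(\Sigma^c)=(1+o(1))\Big[1-\big(1-(1-p)^N\big)^d\Big].$$
*The first equality is false for $p=2/3$ under the size assumptions of Theorem 2.*

The bracket is the probability that some column is zero. For example, if $Np=\ln d+x$ with $x$ fixed, OMP$_\infty$ recovers all $m$-sparse signals with probability tending to $\exp(-e^{-x})$, and no decoder does better. The theorem also covers the normalized version of Achlioptas's ensemble $p=1/3$ [10].

The closest statements we know concern singularity of square random matrices. There, one asks whether zero or repeated rows and columns account for the probability of singularity [11]–[15]. Theorems 2 and 3 address the corresponding question for a recovery algorithm. RIP guarantees with a fixed constant cannot resolve it, because nearly parallel atoms violate them. The proof of Theorem 2 finds how nearly parallel two atoms must be to defeat OMP: the critical Hamming distance is $(1+o(1))\log_2(d/T)$.

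*Outline of the paper:* Section II gives the algorithm and a recovery criterion. Section III treats nearly parallel atoms. Sections IV and V prove Theorems 2 and 3, and Section VI discusses their limits. Two probability estimates are proved in the appendix.

*Notations:* The columns of $\boldsymbol A$ and $\boldsymbol\Phi$ are $A_j$ and $\varphi_j$. The number of nonzero entries of $A_j$ is $D_j$, and $D=Np$. The support of $\boldsymbol s$ is $I$. A set in a subscript denotes restriction, and $\|\cdot\|$ is the Euclidean norm. Constants $c,C>0$ may change between lines. In asymptotic arguments $N$ is sufficiently large.

## II. Extended OMP for CS Recovery

**Algorithm 1** (OMP with at most $T$ iterations)**.**

1) Set $t=0$, $\Lambda_0=\emptyset$ and $\boldsymbol r_0=\boldsymbol v$.
2) Compute $\mu_t=\max_j|\langle\varphi_j,\boldsymbol r_t\rangle|$. If $\mu_t=0$ or $t=T$, return the least-squares solution $\hat{\boldsymbol s}$ supported on $\Lambda_t$.
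3) Form $\Lambda_{t+1}$ by adding the smallest index that attains $\mu_t$.
4) Let $\boldsymbol r_{t+1}$ be the component of $\boldsymbol v$ orthogonal to the atoms in $\Lambda_{t+1}$. Increase $t$ and go to step 2.

Our upper bounds hold for every way of breaking ties. For $\boldsymbol v=\boldsymbol{\Phi s}$, orthogonality and the unit norms give

$$\|\boldsymbol r_t\|^2=\sum_{j\in I\setminus\Lambda_t}s_j\langle\varphi_j,\boldsymbol r_t\rangle,\qquad \|\boldsymbol r_t\|^2-\|\boldsymbol r_{t+1}\|^2\ge\mu_t^2. \tag{1}$$

So $\mu_t=0$ exactly when $\boldsymbol r_t=0$. The selected atoms are linearly independent. Therefore at most $N$ iterations occur, and $\hat{\boldsymbol s}=\boldsymbol s$ as soon as $I\subseteq\Lambda_t$.

Like [4], [8], we count iterations through the decrease of the residual energy.

**Proposition 1.** *Let $\kappa,a_j,w_j>0$ and $g(\mu)=\kappa\sum_j(2\mu a_j-a_j^2/w_j)_+$. Suppose that nonnegative numbers $E_t$ and positive numbers $\mu_t$ satisfy $E_t-E_{t+1}\ge\mu_t^2$ and $E_t\le g(\mu_t)$ for $t_0\le t<t_1$. Then $t_1-t_0\le4\kappa\sum_jw_j$.*

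*Proof.* The function $g$ is strictly increasing where it is positive, and $g^{-1}(E)\le\mu_t$ for $0<E\le E_t$. Hence the integral of $g^{-1}(E)^{-2}$ over $[E_{t+1},E_t]$ is at least 1. Summing over $t$,
$$t_1-t_0\le\int_0^\infty\frac{g'(\mu)}{\mu^2}\,d\mu=\kappa\sum_j\int_{a_j/(2w_j)}^\infty\frac{2a_j}{\mu^2}\,d\mu=4\kappa\sum_jw_j.\qquad\square$$

**Proposition 2.** *Suppose that Algorithm 1 has made $t_0\ge0$ iterations on $\boldsymbol{\Phi s}$, and put $J=I\setminus\Lambda_{t_0}$. Assume that*
$$\|\boldsymbol z_J\|_1^2\le V\|\boldsymbol{\Phi z}\|^2\quad\text{for all $(m+T)$-sparse }\boldsymbol z. \tag{2}$$
*If $T>t_0+2\pi V$, then the algorithm recovers $\boldsymbol s$.*

*Proof.* Let the run stop at $t_1\le T$, and put $U=I\cup\Lambda_{t_1}$. By (2), there are vectors $\boldsymbol y_j$, $j\in J$, in the span of $\boldsymbol\Phi_U$ such that $z_j=\langle\boldsymbol y_j,\boldsymbol{\Phi z}\rangle$ for all $\boldsymbol z$ supported on $U$. They satisfy $\|\sum_j\sigma_j\boldsymbol y_j\|^2\le V$ for all signs $\sigma_j$.

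We use the little Grothendieck inequality in its semidefinite dual form [16]. For every positive semidefinite $M$ there is a diagonal matrix $\operatorname{diag}(w)\succeq M$ with
$$\sum_jw_j\le\frac\pi2\max_{\sigma_j=\pm1}\sigma^{\mathrm T}M\sigma .$$
Applied to the Gram matrix of the $\boldsymbol y_j$, it gives $w_j>0$ with $\sum_jw_j\le\pi V/2$ and $\sum_{j\in J}z_j^2/w_j\le\|\boldsymbol{\Phi z}\|^2$ for all $\boldsymbol z$ supported on $U$.

For $t_0\le t\le t_1$, we have $\boldsymbol r_t=\boldsymbol{\Phi z}$ with $z_j=s_j$ on $I\setminus\Lambda_t$. Subtracting the last inequality from twice the identity in (1) gives
$$\|\boldsymbol r_t\|^2\le\sum_{j\in J}\big(2\mu_t|s_j|-s_j^2/w_j\big)_+ .$$
Proposition 1 yields $t_1\le t_0+2\pi V<T$. Thus $\boldsymbol r_{t_1}=0$, and (2) forces $I\subseteq\Lambda_{t_1}$. $\square$

**Note 1.** Condition (2) is a form of Temlyakov's $\ell_1$ incoherence [8]. The iteration bounds there carry a logarithmic factor, which we cannot afford in Theorem 3.

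## III. Nearly Parallel Atoms

We first show that OMP tends to miss two correct atoms that almost cancel. As in [2], we compare the run with a run on a reduced dictionary. Here we delete one of the two correct atoms.

**Proposition 3.** *Let $(p,q)$ be $(1,2)$ or $(2/3,3)$, so that the entries of $\boldsymbol A$ are uniform on $q$ values. Let $m\ge2$, $T\ge1$, $1\le k\le N$ and $4Tq^k\le d-m+1$. There is a fixed set $I$ of $m$ indices such that, with probability at least*
$$\frac12\binom Nk\Big(\frac2q\Big)^kq^{-N},$$
*Algorithm 1 on $\boldsymbol v=\sum_{j\in I}A_j$ leaves two nonzero atoms of $I$ unselected.*

*Proof.* Fix a set $I_0$ of $m-2$ indices, and let $i\ne j$ range over the other $d'=d-m+2$ indices. Fix a vector $\boldsymbol u$ with $k$ entries in $\{\pm2\}$ and all other entries zero. Let $E_{ij}$ be the event $A_i+A_j=\boldsymbol u$. Then
$$\sum_{i<j}\mathbb P(E_{ij})=\binom{d'}2q^{-N-k}. \tag{3}$$

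Let $\Lambda^{(j)}$ be the set selected from the data $\boldsymbol u+\sum_{l\in I_0}A_l$ when atom $j$ is deleted. It has at most $T$ elements and depends only on the columns other than $A_j$. Given those columns, $E_{ij}$ has probability at most $q^{-N}$. Consequently
$$\sum_j\sum_{i\ne j}\mathbb P\big(E_{ij},\ i\in\Lambda^{(j)}\big)\le d'Tq^{-N},$$
which is at most half of (3).

On $E_{ij}$, these data equal $\sum_{l\in I}A_l$ for $I=I_0\cup\{i,j\}$. If the full run selects $i$ while $j$ is unselected, then deleting $j$ changes nothing up to that step, so $i\in\Lambda^{(j)}$. The same holds with $i$ and $j$ exchanged. Hence at least half of (3) comes from runs that select neither atom. Now sum over the $\binom Nk2^k$ choices of $\boldsymbol u$, and choose a pair $\{i,j\}$ whose contribution is at least the average. $\square$

The next proposition is the converse. It says that OMP copes with a close pair if few atoms imitate the difference of the pair.

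**Proposition 4.** *For every $\gamma\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Let $\boldsymbol\Phi$ have entries $\pm N^{-1/2}$, and let $\varphi_1,\varphi_2$ differ in exactly $k\ge1$ entries. Put*
$$\boldsymbol u=(\varphi_1-\varphi_2)/2,\qquad\omega_l=\langle\varphi_l,\boldsymbol u\rangle/\|\boldsymbol u\|^2\in[-1,1].$$
*Let $n$ be an integer with $1\le m\le\delta n$ and $kn\le\delta N$. Assume that*

- *deleting either $\varphi_1$ or $\varphi_2$ leaves a matrix with $\delta_{3n}\le\delta$;*
- *at most $\delta n$ indices have $|\omega_l|>1-\gamma$.*

*Then OMP recovers every $m$-sparse signal within $2n$ iterations.*

*Proof.* Throughout, $\delta$ is sufficiently small in terms of $\gamma$. Note that $n\|\boldsymbol u\|^2=nk/N\le\delta$.

*Reduction.* For a $3n$-sparse $\boldsymbol z$, write $\boldsymbol{\Phi z}=\boldsymbol{\Phi z}'-2z_2\boldsymbol u$, where $\boldsymbol z'$ is obtained by adding $z_2$ to $z_1$ and setting the second entry to zero. By the RIP, the projection of $\boldsymbol u$ onto the atoms of $\boldsymbol z'$ has squared norm at most $3n\|\boldsymbol u\|^4/(1-\delta)\le4\delta\|\boldsymbol u\|^2$. Hence
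$$\|\boldsymbol{\Phi z}\|^2\ge\tfrac12\big(\|\boldsymbol z'\|^2+4z_2^2\|\boldsymbol u\|^2\big). \tag{4}$$
In particular, any $3n$ atoms are independent, so a zero residue within $n$ iterations means recovery. If both 1 and 2 are selected by time $t_0\le n$, then (4) gives (2) with $V=2m$ and $T=2n$, and Proposition 2 applies.

By symmetry between the two atoms, it remains to rule out that $\boldsymbol r_n\ne0$ and $2\notin\Lambda_n$.

Put $U=(I\cup\Lambda_n\cup\{1\})\setminus\{2\}$, so that $|U|\le(1+2\delta)n$. Let $G$ be the Gram matrix of $\boldsymbol\Phi_U$, and let $\Pi$ project onto its span. Write $\boldsymbol v=\boldsymbol{\Phi x}+\beta\boldsymbol u$, where $\boldsymbol x=\boldsymbol s'$ is $m$-sparse and supported on $U$. Replacing $\boldsymbol s$ by $-\boldsymbol s$ if necessary, assume $h=\beta\|\boldsymbol u\|^2\ge0$. Then
$$\Pi\boldsymbol v=\boldsymbol\Phi_U(\boldsymbol x+\boldsymbol e),\qquad\boldsymbol e=hG^{-1}\boldsymbol\omega_U .$$
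Since $\|\boldsymbol\omega_U\|^2\le\big((1-\gamma)^2(1+2\delta)+\delta\big)n$, we have
$$\|\boldsymbol e\|\le(1-\gamma/2)h\sqrt n,\qquad\|\Pi\boldsymbol u\|\le\sqrt n\,\|\boldsymbol u\|^2. \tag{5}$$

For $t\le n$, put $E_t=\|\Pi\boldsymbol r_t\|^2$ and $\boldsymbol x^t=\boldsymbol x_{U\setminus\Lambda_t}$. The component $\boldsymbol r_t-\Pi\boldsymbol r_t=\beta(\boldsymbol u-\Pi\boldsymbol u)$ does not depend on $t$. Thus $E_t-E_{t+1}\ge\mu_t^2$ for $t<n$. Also $\Pi\boldsymbol r_t=\boldsymbol\Phi_U\boldsymbol z^t$, where $\boldsymbol z^t$ agrees with $\boldsymbol x+\boldsymbol e$ on $U\setminus\Lambda_t$. Least-squares optimality gives
$$(1-\delta)\|\boldsymbol z^t\|^2\le E_t\le(1+\delta)\big(\|\boldsymbol x^t\|+\|\boldsymbol e\|\big)^2. \tag{6}$$

*First phase.* Consider the initial iterations for which $\|\boldsymbol x^t\|>\gamma h\sqrt n/8$. There $\|\boldsymbol e\|\le8\|\boldsymbol x^t\|/\gamma$, and both $E_t$ and $\|\boldsymbol z^t\|^2$ are at most $100\|\boldsymbol x^t\|^2/\gamma^2$. Using $\|\boldsymbol e-h\boldsymbol\omega_U\|\le\delta\|\boldsymbol e\|$ and $m\le\delta n$, we get
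$$\mu_t\|\boldsymbol x^t\|_1\ge\langle\boldsymbol x^t,G\boldsymbol z^t\rangle\ge\|\boldsymbol x^t\|^2-\|\boldsymbol x^t\|\big(h\sqrt m+\delta\|\boldsymbol e\|+\delta\|\boldsymbol z^t\|\big)\ge\tfrac12\|\boldsymbol x^t\|^2 .$$
It follows that $E_t\le200\gamma^{-2}\sum_j(2\mu_t|x_j|-x_j^2/2)_+$. By Proposition 1, this phase ends at a time $t_0\le1600\delta n/\gamma^2$.

If $h=0$, then $\boldsymbol x^{t_0}=0$ and $\boldsymbol r_{t_0}=0$, which was excluded. So $h>0$, and (5) and (6) give
$$E_{t_0}\le(1+\delta)(1-3\gamma/8)^2h^2n\le h^2n. \tag{7}$$

*Second phase.* Let $t_0\le t<n$. Since $2\boldsymbol u=\varphi_1-\varphi_2$, (5) and (7) imply
$$\mu_t\ge\langle\boldsymbol u,\boldsymbol r_t\rangle=\beta\|\boldsymbol u-\Pi\boldsymbol u\|^2+\langle\Pi\boldsymbol u,\Pi\boldsymbol r_t\rangle\ge(1-2\delta)h .$$
Therefore $E_{t_0}\ge(1-1600\delta/\gamma^2)(1-2\delta)^2h^2n$. For small $\delta$ this contradicts (7). $\square$

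## IV. Analysis for Bernoulli Measurements

### A. Properties of the measurements

We use three properties, for $d\ge N$. Let $\xi_1,\xi_2,\ldots$ be independent copies of an entry of $\boldsymbol A$.

($P_1$) *Upper bound.* If $\ell\ln d\le N$, then with probability at least $1-4^{-N}$, all $\ell$-sparse $\boldsymbol y$ satisfy $\|\boldsymbol{Ay}\|\le C\sqrt N\|\boldsymbol y\|$. Indeed, each $N\times\ell$ submatrix has norm at most $C(\sqrt N+\sqrt\ell+a)$ except with probability $2e^{-a^2}$ [17, Thm. 4.4.5]. Take $a=2\sqrt N$ and a union bound.

($P_2$) *RIP* [9]. If $p=1$, $\delta\in(0,1)$ is fixed and $\ell\ln d=o(N)$, then $\delta_\ell\le\delta$ except with probability $e^{-c(\delta)N}$.

($P_3$) *Lower bound.* Let $p\ge1/N$ and $\rho\ge1/3$. Suppose that
$$\mathbb P\Big(\Big|\sum_jy_j\xi_j\Big|<\tfrac12\Big)\le\rho\quad\text{whenever at least $b$ entries satisfy }|y_j|\ge1. \tag{8}$$
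Let $\tau_b(\boldsymbol y)$ be the norm of $\boldsymbol y$ after its $b-1$ largest entries in modulus are removed. For each $\zeta>0$ there are $c,C$, depending only on $\zeta$, such that the following holds when $\ell\ln d\le cN$. Except with probability $(\rho+\zeta)^N$,
$$\tau_b(\boldsymbol y)\le\frac C{\sqrt D}\|(\boldsymbol{Ay})_{R^c}\|+N^{-2}\|\boldsymbol y\|_\infty \tag{9}$$
for all $\ell$-sparse $\boldsymbol y$ and all sets $R$ of at most $cN$ rows.

Property ($P_3$) is a small-ball estimate of a familiar kind, compare [18]. It is proved in Appendix A.

### B. Failure of ℓ₀ recovery

For both ensembles of Proposition 3, if $d\ge N$ and $m\ln d=o(N)$, then
$$q^{-N}\le\mathbb P(\Sigma^c)\le2d^2q^{-N}. \tag{10}$$
The argument is classical, compare [11]. The event $A_1=A_2$ gives the lower bound. Zero columns and parallel pairs have total probability at most $d^2q^{-N}$.

A minimal dependent set of $a\ge3$ columns has a kernel vector with no zero entry, determined up to scale by some $a-1$ rows. Each other row is orthogonal to this vector with probability at most $\rho_q$, where $\rho_2=3/8$ and $\rho_3=7/27$. To see this, fix all but three entries of the row. After sign changes, the solutions form an antichain [19], and the largest antichains of $\{\pm1\}^3$ and $\{0,\pm1\}^3$ have 3 and 7 elements. These dependent sets therefore contribute at most $2m(dN)^{2m}\rho_q^{N-2m}=o(q^{-N})$.

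### C. Proof of Theorem 2

The estimate of $\mathbb P(\Sigma^c)$ is (10).

For the lower bound on $\mathbb P(F_T)$, apply Proposition 3 with $k=\lfloor\log_2((d-m+1)/(4T))\rfloor$. Then $k=(1+o(1))\log_2(d/T)=O(\ln N)$, so $\binom Nk=N^{(1+o(1))k}$. The signal is $\sqrt N$ times the indicator of $I$.

For the upper bound, we may replace $T$ by
$$\min\Big\{T,\ \Big\lceil\sqrt{(m+\ln N)N/\ln N}+N/\ln^2N\Big\rceil\Big\}.$$
This can only enlarge $F_T$. It preserves the hypotheses and changes $\log_2(d/T)$ by a factor $1+o(1)$. So assume $T\ln N=o(N)$, and put $\ell=m+T$. Let $k_{\min}$ be the least Hamming distance between $A_i$ and $\pm A_j$ over all $i\ne j$. We consider three ranges of $k_{\min}$.

*Large distance.* By the Erdős–Littlewood–Offord inequality [19], at most three of the eight signed sums of three numbers of modulus at least 1 lie in an open interval of length 2. Thus (8) holds with $b=3$ and $\rho=3/8$. Except with probability $2(2/5)^N$, both (9) and ($P_1$) hold.

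Assume this, and assume $k_{\min}\ge1$. Split an $\ell$-sparse $\boldsymbol z$ into its two largest entries $\boldsymbol z^\circ$ and the remainder $\boldsymbol z'$. Any two atoms have least Gram eigenvalue at least $2k_{\min}/N$. Hence
$$\|\boldsymbol z'\|\le C\|\boldsymbol{\Phi z}\|+N^{-2}\|\boldsymbol z^\circ\|,\qquad\sqrt{2k_{\min}/N}\,\|\boldsymbol z^\circ\|\le\|\boldsymbol{\Phi z}\|+C\|\boldsymbol z'\|.$$
Together these give $\|\boldsymbol z^\circ\|\le C\sqrt{N/k_{\min}}\,\|\boldsymbol{\Phi z}\|$ and $\|\boldsymbol z'\|\le C\|\boldsymbol{\Phi z}\|$. So (2) holds for $J=I$ with $V=C_1(m+N/k_{\min})$, for an absolute constant $C_1\ge1$. By Proposition 2, all signals are recovered if
$$k_{\min}\ge k_1:=20C_1N/T .$$
Note that $k_1=o(N/\ln N)$.

*Small distance.* Fix $\epsilon>0$ and put $k_0=(1+\epsilon)\log_2(d/T)$. A given pair, with a given sign, is at distance $k$ with probability at most $N^k2^{-N}$. Therefore
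$$\mathbb P(k_{\min}\le k_0)\le d^2(k_0+1)N^{k_0}2^{-N}. \tag{11}$$

*Intermediate distance.* Let $H_2$ be the binary entropy. Choose $\gamma\in(0,1)$ so small that
$$2\zeta:=1-H_2(\gamma/2)-\frac1{1+\epsilon}>0 .$$
Take $\delta$ from Proposition 4 and put $n=\lfloor\delta T/(20C_1)\rfloor$. Then $m\le\delta n$, $k_1n\le\delta N$ and $2n\le T$.

Fix a pair and a sign, and condition on their distance being $k\in(k_0,k_1)$. Changing the sign of an atom does not affect $F_T$, so we may use the notation of Proposition 4. Deleting either atom of the pair leaves a matrix with independent uniform entries. By ($P_2$), the RIP hypothesis fails with conditional probability at most $2e^{-cN}\le N^{-k}$.

Given the pair, the other atoms satisfy $|\omega_l|>1-\gamma$ independently, each with probability at most $2\cdot2^{-(1-H_2(\gamma/2))k}$. Since $d\le T2^{k/(1+\epsilon)}$, the expected number of such atoms is at most $2T2^{-2\zeta k}$. The probability that there are at least $\delta n/2$ of them is at most
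$$\Big(\frac{4eT}{\delta n}2^{-2\zeta k}\Big)^{\delta n/2}\le2^{-\zeta k\delta n/2}\le N^{-k},$$
because $k\to\infty$ and $n/\ln N\to\infty$.

Outside these two events, Proposition 4 gives recovery. Summing over pairs, signs and $k$, the intermediate range contributes at most $2d^2N2^{-N}$ to $\mathbb P(F_T)$.

Combining the three ranges gives $\mathbb P(F_T)\le2^{-N}N^{k_0+O(1)}$. Since $\epsilon$ is arbitrary, Theorem 2 follows. $\square$

## V. Analysis for Sparse Bernoulli Measurements

Let $Z$ be the event that some column is zero. Since $Z\subseteq\Sigma^c\subseteq F_T\subseteq F_{Km}$, the asymptotic formula in Theorem 3 will follow from
$$\mathbb P(F_{Km}\setminus Z)=o(\mathbb P(Z)). \tag{12}$$
Put $\ell=(K+1)m$. Once the integer $K$ is fixed, we choose $\mathrm C_0$ so large that every condition $\ell\ln d\le cN$ below holds. On $Z^c$, write $z_j=\sqrt{D_j}\,y_j$, so that $\boldsymbol{\Phi z}=\boldsymbol{Ay}$. We separate two cases by a small constant $p_0$, chosen in Section V-C independently of $K$.

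### A. Density bounded away from zero

Let $p_0\le p\le2/3-\varepsilon$. Suppose $|y_1|,|y_2|\ge1$, and condition on $\xi_3,\xi_4,\ldots$. Among the pairs $(\xi_1,\xi_2)$ for which $|\sum_jy_j\xi_j|<1/2$, each coordinate determines the other. By Cauchy–Schwarz, (8) holds with $b=2$ and
$$\rho=(1-p)^2+p^2/2=1-p-p(1-3p/2)\ge1/3 .$$
The difference $1-p-\rho$ is bounded below by a positive constant. Thus (9) and ($P_1$) hold except with probability $o((1-p)^N)=o(\mathbb P(Z))$.

Assume that they hold and that no column is zero. Let $y_j$ be the largest entry of an $\ell$-sparse $\boldsymbol y$, and let $\boldsymbol y',\boldsymbol z'$ omit entry $j$. Since $|y_j|\le|z_j|$,
$$\|\boldsymbol z'\|\le\sqrt N\|\boldsymbol y'\|\le C\|\boldsymbol{\Phi z}\|+N^{-3/2}|z_j|,\qquad|z_j|\le\|\boldsymbol{\Phi z}\|+C\sqrt N\|\boldsymbol y'\| .$$
Hence $\|\boldsymbol z\|\le C\|\boldsymbol{\Phi z}\|$, with $C$ independent of $K$. Proposition 2 with $V=C^2m$ proves (12) for large $K$.

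### B. Light and heavy atoms

Now let $p<p_0\le1/10$, and put $\nu=d(1-p)^N$. Along any subsequence with $\nu\to\infty$ we have $\mathbb P(Z)\to1$, and (12) is trivial. So assume $\nu=O(1)$. Then
$$\mathbb P(Z)\ge c\nu,\qquad\nu\ge de^{-(1+p)D},\qquad D\ge\tfrac12\ln d .$$
We may discard events of probability $o(\nu)$, and in particular those of probability $O(e^{-3D})$.

Fix $\theta\in(0,1)$ with $\theta':=\theta\ln(e/\theta)\le1/(20B)$. Call an atom *light* if $D_j\le\theta D$, and *heavy* otherwise. By the Chernoff bound, an atom is light with probability at most $e^{-(1-\theta')D}$. Let $R$ be the union of the supports of the light atoms.

**Proposition 5.** *Fix $\eta\in(0,1/2]$, and let $p_0$ be small enough in terms of $\eta$ and $\theta$. On $Z^c$, except with probability $o(\nu)$:*

- *the light atoms have disjoint supports, and $|R|\le p_0N$;*
- *every heavy atom $\varphi_j$ has at least $\theta D/2$ nonzero entries outside $R$, and $\sum_{l\text{ light}}|\langle\varphi_l,\varphi_j\rangle|\le\eta$.*

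*Proof.* Suppose first that $D\ge2\ln d$. Two light atoms exist with probability at most $d^2e^{-2(1-\theta')D}=o(\nu)$. Given a light atom, another atom meets its support in more than $\eta^2\theta D$ rows with probability at most $(ep/\eta^2)^{\eta^2\theta D}\le e^{-4D}$. There are at most $d^2\le e^D$ pairs. An overlap of $a\le\eta^2\theta D$ rows gives a correlation at most $\sqrt{a/D_j}\le\eta$. The assertions follow.

Suppose next that $D<2\ln d$, so that $p=O(\ln N/N)$. The expected number of light atoms is at most $\nu e^{pD}d^{2\theta'}\le2\nu N^{1/10}$. By Markov's inequality, there are at most $N^{1/4}$ of them except with probability $o(\nu)$. Given their sizes, the supports are independent and uniform. So two of them intersect with probability at most $4\nu^2N^{1/5}D^2/N=o(\nu)$.

For each $j$, the supports of the light atoms other than $j$ are independent of $A_j$. If they cover at most $N^{1/4}D$ rows, then $A_j$ has at least $6B$ nonzero entries there with probability at most $(N^{1/4}Dp)^{6B}\le d^{-3}$. The union over $j$ has probability at most $d^{-2}=o(\nu)$. Outside these events, $|R|=o(N)$, each heavy atom meets $R$ in fewer than $6B$ rows, and its sum of correlations is at most $6B/\sqrt{\theta D}\to0$. $\square$

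For the heavy atoms we use the following estimate, proved in Appendix B.

**Proposition 6.** *For each $\eta>0$ there are $c_\eta>0$ and $C_\eta\ge1$, depending also on $\theta$, with the following property. Let $p\le c_\eta$, $D\ge\frac12\ln d$ and $\ell\ln d\le c_\eta N$. Except with probability $O(e^{-3D})$,*
$$\|\boldsymbol z_J\|_1\le C_\eta\sqrt{|J|}\,\|(\boldsymbol{\Phi z})_{R^c}\|+\eta\|\boldsymbol z\|_1 \tag{13}$$
*for every index set $J$, every set $R$ of at most $c_\eta N$ rows, and every $\ell$-sparse $\boldsymbol z$ supported on atoms with at least $\theta D/2$ nonzero entries outside $R$.*

### C. Proof of Theorem 3

We use Proposition 6 twice, with the parameters $1/2$ and $\eta=1/(32C_{1/2})$. Choose $p_0\le\min(c_{1/2},c_\eta,1/10)$ small enough for Proposition 5 with this $\eta$. Section V-A covers $p\ge p_0$. For $p<p_0$, we work on $Z^c$ and outside the exceptional events of Propositions 5 and 6.

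Let $\boldsymbol z$ be $\ell$-sparse, with heavy part $\boldsymbol z^{\mathrm H}$ and light part $\boldsymbol z^{\mathrm L}$. Outside $R$, the vectors $\boldsymbol{\Phi z}$ and $\boldsymbol{\Phi z}^{\mathrm H}$ agree. The two applications of (13) give, for $|I|\le m$,
$$\|\boldsymbol z^{\mathrm H}\|_1\le2C_{1/2}\sqrt\ell\,\|\boldsymbol{\Phi z}\|,\qquad\|\boldsymbol z_I^{\mathrm H}\|_1\le C_\eta\sqrt m\,\|\boldsymbol{\Phi z}\|+\eta\|\boldsymbol z^{\mathrm H}\|_1 .$$
The light atoms are orthonormal, so $z_l=\langle\varphi_l,\boldsymbol{\Phi z}\rangle-\langle\varphi_l,\boldsymbol{\Phi z}^{\mathrm H}\rangle$ for light $l$. Bessel's inequality and Proposition 5 give
$$\|\boldsymbol z_I^{\mathrm L}\|_1\le\sqrt m\,\|\boldsymbol{\Phi z}\|+\eta\|\boldsymbol z^{\mathrm H}\|_1 .$$
For $K\ge64(C_\eta+1)^2$, we conclude that
$$\|\boldsymbol z_I\|_1\le\Big((C_\eta+1)\sqrt m+\tfrac18\sqrt\ell\Big)\|\boldsymbol{\Phi z}\|\le\tfrac14\sqrt\ell\,\|\boldsymbol{\Phi z}\| .$$
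This is (2) with $V=(K+1)m/16$. Since $2\pi V<Km$, Proposition 2 recovers every $m$-sparse signal. This proves (12).

Finally, let $p=2/3$ under the size assumptions of Theorem 2. Proposition 3 with $k=\lfloor\log_3((d-m+1)/(4T))\rfloor$, together with (10), gives
$$\frac{\mathbb P(F_T)}{\mathbb P(\Sigma^c)}\ge N^{(1-o(1))\log_3(d/T)}\to\infty.\qquad\square$$

## VI. Discussions

For $\pm1$ matrices, Theorem 2 shows that $\mathbb P(F_T\mid\Sigma)$ has the same asymptotics as $\mathbb P(F_T)$. In its regime, almost all matrices on which OMP$_\infty$ fails still determine every $m$-sparse signal uniquely. The exponential decay in $\alpha$ argued in [1] therefore cannot continue indefinitely if one conditions only on uniqueness. Once $T\gg m+\ln N$, further iterations act only through the term $\log_2(d/T)$.

Theorem 3 shows that the comparison with $(\ell_0)$ becomes asymptotically exact for sparser matrices. The density $2/3$ is the point at which a prescribed pair of equal columns becomes as likely as a prescribed zero column. OMP can miss a nearly parallel pair, whereas a single nearly zero column does no harm after normalization.

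Both theorems assume that $d$ is polynomial in $N$, and we have not optimized $\mathrm C_0$ or $K$. Their upper bounds do not cover OMP$_\alpha$ with $\alpha\le1$, although the lower bound of Proposition 3 does. We have also not treated densities $2/3<p<1$, where the counting in Proposition 3 no longer applies.

## Appendix

### A. Proof of (P₃)

Fix $\boldsymbol y$ with $\sigma=\sqrt p\,\tau_b(\boldsymbol y)>0$. We claim that
$$\mathbb P\Big(\Big|\sum_jy_j\xi_j\Big|<\sigma/18\Big)\le\rho. \tag{14}$$
If the $b$-th largest modulus in $\boldsymbol y$ is at least $\sigma/9$, this follows by scaling (8). Otherwise, condition on the variables that multiply the $b-1$ largest entries. The remaining sum has variance $\sigma^2$, and its third absolute moments add up to less than $\sigma^3/9$. By the Berry–Esseen theorem with constant 1, it lies in any interval of length $\sigma/9$ with probability at most $1/9+2/9\le\rho$.

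Now normalize $\|\boldsymbol y\|_\infty=1$, and round each nonzero entry away from zero to a multiple of $N^{-4}$. This does not decrease $\tau_b$, and it changes each entry of $\boldsymbol{Ay}$ by at most $N^{-3}$. There are at most $d^{6\ell}\le e^{6cN}$ rounded vectors. By (14), the probability that one of them has fewer than $2cN$ rows reaching its threshold $\sigma/18$ is at most
$$e^{6cN}\binom N{\lfloor2cN\rfloor}\rho^{(1-2c)N}\le(\rho+\zeta)^N,$$
when $c$ is small in terms of $\zeta$. Outside this event, for every $\boldsymbol y$ and $R$, at least $cN$ rows outside $R$ satisfy
$$|(\boldsymbol{Ay})_i|\ge\sqrt p\,\tau_b(\boldsymbol y)/18-N^{-3}.$$
Since $p\ge1/N$, this gives (9). $\square$

### B. Proof of Proposition 6

We control the largest entries by the expansion argument of [20], and the rest by ($P_3$). Put
$$\eta'=\eta\sqrt\theta/4,\quad\epsilon=\theta\eta'/24,\quad\lambda=8/\epsilon,\quad c_0=e^{-\lambda}/4,\quad b=\lceil c_0/p\rceil ,$$
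and assume $p\le c_0/12$. Then $c_0\le bp\le2c_0$. We need three facts.

*First*, every $D_j$ is at most $8D$, except with probability $d(e/8)^{8D}\le e^{-3D}$.

*Second*, (8) holds with $\rho=1-c_0/2$. Condition on all variables except $b$ whose coefficients have modulus at least 1. If the conditioned sum has modulus at least $1/2$, it suffices that all $b$ variables vanish, which has probability at least $1/2$. Otherwise it suffices that exactly one is nonzero, which has probability at least $c_0/2$. With $\zeta=c_0/4$, inequality (9) therefore holds except with probability $e^{-c_0N/4}\le e^{-3D}$.

*Third*, for a set of $a\le2b$ columns, let $X_i$ count its nonzero entries in row $i$. Call $\sum_i(X_i-1)_+$ its number of *collisions*. Since $ape^\lambda\le1$,
$$\mathbb Ee^{\lambda(X_i-1)_+}\le1+ap\sum_{k\ge2}\frac{(ape^\lambda)^{k-1}}{k!}\le1+ap .$$
So there are more than $\epsilon Da$ collisions with probability at most $e^{-7Da}$. There are at most $d^a\le e^{2Da}$ such sets. Except with probability $O(e^{-5D})$, every set of $a\le2b$ columns has at most $\epsilon Da$ collisions.

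Assume these three facts. Write $z_j=\sqrt{D_j}\,y_j$, and label the support so that $|y_1|\ge|y_2|\ge\cdots$. Put $W=\|(\boldsymbol{Ay})_{R^c}\|/\sqrt D$. We may assume that $J$ is a nonempty subset of the support. Put $n=|J|$ and $n'=\min(n,b)$.

Let $Y$ be the set of rows outside $R$ in which one of the first $n'$ columns is nonzero. Then $|Y|\le8Dn'$. Assign each row of $Y$ to the first column that is nonzero there. Let $g_j$ count the nonzero entries of column $j$ in rows of $Y$ not assigned to it.

For $a\le n'$, the collision bound gives $\sum_{j\le a}g_j\le\epsilon Da$. For larger $a$, split the later columns into blocks of size at most $n'$, and join each block to the first $n'$ columns. This gives $\sum_{j\le a}g_j\le3\epsilon Da$ for all $a$. Summation by parts yields $\sum_jg_j|y_j|\le3\epsilon D\|\boldsymbol y\|_1$. By the triangle inequality in each row of $Y$,
$$D\sqrt{8n'}\,W\ge\|(\boldsymbol{Ay})_Y\|_1\ge\frac{\theta D}2\sum_{j\le n'}|y_j|-2\sum_jg_j|y_j| .$$
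Hence
$$\sum_{j\le n'}|y_j|\le\frac6\theta\sqrt n\,W+\frac{\eta'}2\|\boldsymbol y\|_1 .$$
By (9), the entries with $n'<j\le n$ have total modulus at most $C\sqrt n\,W+N^{-3/2}\|\boldsymbol y\|_1$. Therefore $\|\boldsymbol y_J\|_1\le C\sqrt n\,W+\eta'\|\boldsymbol y\|_1$. Since $\theta D/2\le D_j\le8D$ on the support, this implies (13). $\square$
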